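# On the Least Bias in Estimating the Conditional Mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reweighted kernel estimators of the conditional mode were introduced to reduce bias. This study determines, up to constant factors, the least worst-case bias of any estimator whose variance is at most $V$, for all large sample sizes $n$ and all $V\ge 1/n$. The covariate value is fixed, and the joint density ranges over a Hölder class of order $s>2$ with a separated quadratic peak. For one covariate and $s=3$, the least bias has order $(nV)^{-1/2}$ for $1/n\le V\le1$, order $n^{-1/2}(1+\log V)^{-3/2}$ for $1\le V\le e^n$ and order $n^{-2}$ thereafter. Thus the usual exchange of bias for variance stops at a sharp threshold, beyond which its cost is exponential. As an application, an average of estimates from $m$ samples of size $n$ can attain the minimax rate over the class if and only if $m=O(n^{s-2})$.

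**Key words:** Conditional mode, kernel estimation, bias reduction, bias-variance trade-off, lower bound

## INTRODUCTION

Bias has been a central concern in the estimation of modes since Parzen (1962) studied the maximizer of a kernel density estimator. Eddy (1980) reduced it with kernels of higher order. Optimal rates of convergence were obtained by Tsybakov (1990) and, under other local assumptions, by Arias-Castro *et al.* (2022). The conditional mode was treated by Samanta and Thavaneswaran (1990), and local conditional modes by Chen *et al.* (2016). To lower the bias, Salha and El Shekh Ahmed (2009) maximized a conditional density estimator built from the Reweighted Nadaraya Watson (RNW) weights of Hall *et al.* (1999). With one covariate, three derivatives and bandwidth $b$, their normal approximation has bias of order $b^2$ and variance of order $(nb^4)^{-1}$. This suggests that the bias can be lowered at will for a polynomial price in variance. We ask how far that is possible for any estimator.

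Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent observations from a density $f$ on $\mathbb R^d\times\mathbb R$. The case $d=0$ is Parzen's problem. Take the covariate value of interest to be $0$, so that the conditional mode $M=M_f$ maximizes $p(y)=f(0,y)$. For the class $\mathcal F$ of densities of smoothness $s>2$ specified in the next section, define

$$B_n(V)=\inf\Big\{\sup_{f\in\mathcal F}|E_fT-M_f| \;:\; \sup_{f\in\mathcal F}\operatorname{Var}_fT\le V\Big\}.$$

The infimum is over all estimators $T$ with finite expectations, and $V=\infty$ is allowed.

The closest earlier work concerns other estimation problems. Low (1995) determined the trade-off between bias and variance for linear functionals in Gaussian white noise. Doss and Sethuraman (1989) and Liu and Brown (1993) gave general obstructions to removing bias with bounded variance. Derumigny and Schmidt-Hieber (2023) developed general inequalities and obtained, among other results, a power law for estimating a smooth function at a point. Banerjee *et al.* (2019) showed how bias limits the averaging of nonstandard estimators.

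We show that for the mode a power law describes only the first part of the trade-off. Put

$$D=2s+d+1,\qquad r=\frac{s-1}{D},\qquad \eta=n^{-r},\qquad V_n=\frac1{n\eta^{d+3}},$$

$$\ell_k=\eta k^{r-1},\qquad k(V)=\min\{n,\,1+\log(V/V_n)\}.$$

Under Conditions 1-3 below, Theorems 1 and 2 give, for all large $n$,

$$B_n(V)\asymp\begin{cases}(nV)^{-(s-1)/(d+3)}, & 1/n\le V\le V_n,\\[2pt] \ell_{k(V)}^{\,s-1}, & V_n\le V\le\infty.\end{cases}\tag{1}$$

Here $\eta$ is the minimax rate, so the power law ends when the bias reaches the minimax rate raised to the power $s-1$. Since $\ell_n=1/n$, the least bias without any variance constraint has order $n^{-(s-1)}$.

The lower bound in the first line of Eq. 1 follows from the known information-inequality argument. To our knowledge, the threshold, the attainability of the first line up to it and both bounds in the second line are new.

Several of the tools are borrowed. Trigonometric approximation combined with unbiased estimation appears in Lepski *et al.* (1999). The relation between bias and polynomial approximation is studied for the binomial model by Jiao and Han (2020). A rate raised to the smoothness of a functional also occurs in Koltchinskii and Zhilova (2021), for the risk in Gaussian shift models. We also use the sparse sums of Smolyak (1963) and the Poisson product estimator of an exponential (see Beskos *et al.*, 2006).

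## CONDITIONS

Fix an integer $d\ge0$ and a real $s>2$, and let $J$ be the largest integer strictly below $s$. The class $\mathcal F$ consists of all densities satisfying Conditions 1 and 2.

**Condition 1**

The density $f$ and its partial derivatives up to order $J$ are bounded by $L$. Those of order $J$ are Hölder continuous with exponent $s-J$ and constant $L$.

**Condition 2**

There is $M\in[-1,1]$ such that $p(M)-p(y)\ge\kappa\min\{(y-M)^2,1\}$ for all $y$.

**Condition 3**

The constants satisfy $L\ge L_0$ and $0<\kappa\le\kappa_0$, where $L_0$ and $\kappa_0$ depend only on $s,d$ and are given by Lemma 1.

Condition 3 only ensures that the class is not too small. For $s=3$, Condition 1 corresponds to the bounded third derivatives assumed by Salha and El Shekh Ahmed (2009).

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $s,d,L,\kappa$. The sample size exceeds a constant of the same kind. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and

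$$h_k=(k/n)^{1/D},\qquad h=h_1.$$

Then $\eta=h^{s-1}$, $k\ell_k=h_k^{s-1}$ and $\eta/k\le\ell_k\le\eta$ for $k\ge1$.

## MAIN RESULTS

Theorem 1 gives the lower bounds and rests on Lemmas 1 and 2. Theorem 2 gives the matching estimators and rests on Lemmas 3-6.

The lower bound uses two perturbations. A wide one moves the peak, and a fine ripple stays fixed while the peak passes over it. The mode then oscillates faster than the expectation of an estimator with moderate variance can.

Let $f_0(x,y)=g(x)g_1(y)$, where $g$ is the standard normal density on $\mathbb R^d$ ($g=1$ if $d=0$). Take $g_1$ to be a positive, even, smooth density with bounded derivatives, nonincreasing on $[0,\infty)$ and proportional to $2-y^2$ on $[-1,1]$. Then $\partial_yf_0(0,y)=-\gamma_0y$ on $[-1,1]$ for some $\gamma_0>0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For a vector, put $\chi(x)=\prod_i\chi(x_i)$. For $0<\varepsilon\le\frac14$, $0<b\le1$ and an integer $k\ge1$, define

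$$\rho=\varepsilon b^{s-1},\qquad w=\frac{\rho}{\pi k},$$

$$u(x,y)=\gamma_0\rho\,y\,\chi(x/b)\chi(y/b),\qquad v(x,y)=\varepsilon\gamma_0w^s\sin(y/w)\,\chi(x/w)\chi\big(y/(4\rho)\big),$$

and let $f_{t,a}=f_0+tu+av$.

**Lemma 1**

There are $L_0,\kappa_0$, depending only on $s,d$, such that the following holds under Condition 3 for all sufficiently small $\varepsilon$. For all $b,k$ as above and $t,a\in[0,1]$, we have $f_{t,a}\in\mathcal F$ and $f_{t,a}\ge f_0/2$. The covariate density is $g$, and the conditional mode satisfies

$$M_{t,a}=t\rho+a\varepsilon w^{s-1}\cos(M_{t,a}/w).\tag{2}$$

**Proof**

The functions $u,v$ are odd in $y$ and vanish outside $[-1,1]^{d+1}$. Their derivatives of order $j\le J+1$ are bounded by $C\varepsilon b^{s-j}$ and $C\varepsilon w^{s-j}$, respectively. Since $\min(w^{s-J},w^{s-J-1}\delta)\le\delta^{s-J}$ for $\delta>0$, and likewise with $b$, both satisfy the bounds of Condition 1 with constant $C\varepsilon$.

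For small $\varepsilon$ it follows that $f_{t,a}\ge f_0/2$, that $f_{t,a}$ is a density with marginal $g$, and that Condition 1 holds with a fixed $L_0$. Also $\partial_y^2f_{t,a}(0,y)\le-\gamma_0/2$ on $[-1,1]$.

For $|y|\le2\rho$, which implies $|y|\le b/2$,

$$\partial_yf_{t,a}(0,y)=\gamma_0\{-y+t\rho+a\varepsilon w^{s-1}\cos(y/w)\}.$$

As $\varepsilon w^{s-1}<\rho$, this has a zero $M_{t,a}$ in $(-2\rho,2\rho)\subset[-\frac12,\frac12]$. Concavity on $[-1,1]$ and monotonicity outside it give Condition 2 with $\kappa_0=\gamma_0/16$. ∎

**Lemma 2**

Under Conditions 1-3, there are $c_1,c_2>0$ with the following property. If $1\le k\le n$ is an integer and $\sup_{\mathcal F}|E_fT-M_f|\le c_1\ell_k^{s-1}$, then

$$k<n\qquad\text{and}\qquad\operatorname{Var}_{f_0}T\ge c_2e^kV_n.$$

**Proof**

Take $b=h_k$, so that $w=\varepsilon\ell_k/\pi$. Write $E_0$ for expectation under $f_0$. The functions $U_1=u/f_0$ and $U_2=v/f_0$ are bounded and have mean zero. With $C$ independent of $\varepsilon$,

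$$\alpha^2:=nE_0U_1^2\le C\varepsilon^2nb^D=C\varepsilon^2k,\qquad \beta^2:=nE_0U_2^2\le C\varepsilon^2nkw^D.$$

Since $w\le b/k$, we have $nkw^D\le k^{2-D}\le1$. Fix $\varepsilon$, depending only on $s,d$, so that Lemma 1 applies and

$$\alpha^2\le k/40,\qquad\beta^2\le nkw^D\le1.$$

Define $c_1$ by $c_1\ell_k^{s-1}=\varepsilon w^{s-1}/8$. For complex $t,a$, put

$$\Psi(t,a)=E_0\Big[(T-E_0T)\prod_{i=1}^n\{1+tU_1(Z_i)+aU_2(Z_i)\}\Big],\qquad Q(t)=\Psi(t,1)-\Psi(t,0).$$

The polynomial $\Psi$ has total degree at most $n$, so $Q$ has degree at most $n-1$. For $t\in[0,1]$, $Q(t)$ is the difference between the expectations of $T$ under $f_{t,1}$ and $f_{t,0}$.

Let $t=j/k$ with $0\le j\le k$. By Eq. 2, $|M_{t,1}/w-\pi j|\le\varepsilon w^{s-2}\le\frac14$. A second use of Eq. 2 gives $(-1)^j(M_{t,1}-M_{t,0})\ge\varepsilon w^{s-1}/2$. The bound on the bias now yields $(-1)^jQ(j/k)\ge\varepsilon w^{s-1}/4$. Hence, for some $t_*\in[0,1]$,

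$$2^k\,\frac{\varepsilon w^{s-1}}4\le\sum_{j=0}^k(-1)^j\binom kjQ(j/k)=\frac{|Q^{(k)}(t_*)|}{k^k}\le\max_{|t|\le2}|Q(t)|.\tag{3}$$

The equality is the mean value theorem for finite differences. The last step uses Cauchy's estimate on a circle of radius one and $k!\le k^k$. In particular $Q^{(k)}\not\equiv0$, so $k<n$.

We may suppose that $\sigma^2=\operatorname{Var}_{f_0}T$ is finite. For $|t|\le2$ and $|a|\le1/\beta$, the Cauchy-Schwarz inequality gives

$$|\Psi(t,a)|^2\le\sigma^2\big(1+E_0|tU_1+aU_2|^2\big)^n\le\sigma^2e^{8\alpha^2+2}\le\sigma^2e^{k/5+2}.$$

The Schwarz lemma, applied to $a\mapsto\Psi(t,a)-\Psi(t,0)$, gives $|Q(t)|\le2\beta\sigma e^{k/10+1}$. Comparing with Eq. 3,

$$\sigma^2\ge c\,\frac{4^ke^{-k/5}w^{2s-2}}{nkw^D}=c\,\frac{(4e^{-1/5})^k}{k}\cdot\frac1{nw^{d+3}}.$$

Since $4e^{-1/5}>e$ and $w\le\eta$, the lemma follows. ∎

**Theorem 1**

Under Conditions 1-3:

- $B_n(V)\ge c\,(nV)^{-(s-1)/(d+3)}$ for $1/n\le V<\infty$
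- $B_n(V)\ge c\,\ell_{k(V)}^{\,s-1}$ for $V_n\le V\le\infty$

Both bounds remain true when the covariate density is known to be $g$.

**Proof**

Let $T$ have worst-case bias $B$ and variance at most $V$. The Fisher information of the sample in the family $f_{t,0}$ is at most $2n\int u^2/f_0\le Cnb^D$. By the Cramér-Rao inequality, the derivative in $t$ of the expectation of $T$ is at most $(CVnb^D)^{1/2}$ in absolute value. Since $M_{1,0}-M_{0,0}=\varepsilon b^{s-1}$,

$$\varepsilon b^{s-1}\le2B+b^{s-1}(CnVb^{d+3})^{1/2}.$$

Taking $b=c(nV)^{-1/(d+3)}$ with $c$ small proves the first bound.

For the second, let $k$ be the least positive integer with $c_2e^kV_n>V$, or $k=n$ if there is no such integer below $n$. Then $k\le Ck(V)$, and Lemma 2 forces $B>c_1\ell_k^{s-1}\ge c\,\ell_{k(V)}^{s-1}$. Only the densities $f_{t,a}$ were used, and they all have marginal $g$. ∎

We now construct the estimators. At first the data are $P$ independent Poisson processes, each with intensity $\nu f$, where $\nu=n/(2P)$. The number $P$ depends only on $s,d$. Lemmas 3, 5 and 6 use disjoint groups of these processes. We return to the original sample in the proof of Theorem 2.

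Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,J$. Put $K_b(z)=\prod_{i=1}^{d+1}b^{-1}K(z_i/b)$. For a process $\Pi$, define

$$\hat p_b(y)=\nu^{-1}\sum_{Z\in\Pi}K_b\big((0,y)-Z\big),\qquad p_b=E\hat p_b.$$

Taylor's formula and the Poisson variance formula give, for $0<b\le1$ and $0\le j\le J$,

$$|p_b^{(j)}(y)-p^{(j)}(y)|\le Cb^{s-j},\qquad\operatorname{Var}\hat p_b^{(j)}(y)\le\frac C{nb^{2j+d+1}}.\tag{4}$$

Note that $(nh^{2j+d+1})^{-1/2}=h^{s-j}$. By Conditions 1 and 2, the curvature $\gamma=-p''(M)$ lies in $[2\kappa,L]$, and there is a constant $\delta_0\in(0,1)$ such that $p''\le-\kappa$ on $\Delta=[M-\delta_0,M+\delta_0]$.

Let $\hat M_b$ be the smallest maximizer of $\hat p_b$ on $[-2,2]$. The *pilot* consists of $\hat M=\hat M_h$ and the point $\hat\gamma$ of $[2\kappa,L]$ nearest to $-\hat p_h''(\hat M)$.

**Lemma 3**

Under Conditions 1 and 2, there is a constant $\bar b\in(0,1]$ such that, for $h\le b\le\bar b$,

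$$|E\hat M_b-M|\le Cb^{s-1},\qquad\operatorname{Var}\hat M_b\le C/(nb^{d+3}).$$

Moreover, $\|\hat M-M\|_q\le C_q\eta$ and $\|\hat\gamma-\gamma\|_q\le C_qh^{(s-2)/2}$ for every $q\ge1$.

**Proof**

Let $G=\hat p_b-p_b$. For $i\ge2$, the $i$th cumulant of $G^{(j)}(y)$ is $O\big((nb^{d+1})^{1-i}b^{-ij}\big)$. Since $nb^{d+1}\ge1$, expressing even moments through cumulants gives

$$\|G^{(j)}(y)\|_q\le C_q(nb^{2j+d+1})^{-1/2}\le C_qh^{s-j},\qquad0\le j\le3.$$

A smooth function $F$ on $[-2,2]$ satisfies $\sup|F|^q\le\int(|F|^q+q|F|^{q-1}|F'|)$. Hölder's inequality therefore gives $E\sup|G^{(j)}|^q\le C_qh^{(s-j)q-1}$ for $j=0,2$. For large $q$, and hence for all $q$,

$$\Big\|\sup_{[-2,2]}(|G|+|G''|)\Big\|_q\le C_qh^{(s-2)/2}.\tag{5}$$

Thus the event $\Omega$ that this supremum is below a fixed small constant fails with probability $O(n^{-A})$ for every $A$.

Take that constant and $\bar b$ small. Then $p_b$, and on $\Omega$ also $\hat p_b$, has second derivative at most $-\kappa/2$ on $\Delta$ and attains its maximum over $[-2,2]$ only in the interior of $\Delta$. If $M_b$ is this maximizer of $p_b$, then

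$$|M_b-M|\le\frac2\kappa|p_b'(M)|\le Cb^{s-1},\qquad|\hat M_b-M_b|\le\frac2\kappa|G'(M_b)|\quad\text{on }\Omega.$$

Hence $\|\hat M_b-M_b\|_q\le C_q(nb^{d+3})^{-1/2}\le C_qb^{s-1}$. This proves the claims about $\hat M_b$ and $\hat M$. The claim about $\hat\gamma$ follows from Eq. 4, Eq. 5 and

$$|\hat\gamma-\gamma|\le\sup_{[-2,2]}|\hat p_h''-p''|+C|\hat M-M|^{\min(1,s-2)}.\qquad∎$$

The next lemma replaces the usual linearization of the equation $p'(M)=0$ by a polynomial expansion of higher order. Fix $R=\lceil2D(s-1)/(s-2)\rceil$. By Lemma 3,

$$\big\||\hat\gamma-\gamma|^R\big\|_2\le Cn^{-(s-1)}.\tag{6}$$

**Lemma 4**

Under Conditions 1 and 2, there is an expression $N(y,\tau)$ such that, for $|y|\le3$ and $\tau\in[2\kappa,L]$,

$$|N(y,\tau)-M|\le C\big(|y-M|^{s-1}+|\tau-\gamma|^R\big).$$

The difference $N(y,\tau)-y$ is a linear combination of a fixed finite set of monomials

$$p'(y)^m\prod_ep^{(j_e)}(y),\qquad1\le m\le J-1,\quad2\le j_e\le m+1,\tag{7}$$

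where the product may be empty. The coefficients are bounded functions of $\tau$ that do not depend on $f$.

**Proof**

Let $\Gamma$ be the inverse of $p'$ on $\Delta$. It is Lipschitz, and by induction

$$\Gamma^{(m)}(p'(y))=\frac{Q_m\big(p''(y),\dots,p^{(m+1)}(y)\big)}{p''(y)^{2m-1}},\qquad1\le m\le J-1,$$

with universal polynomials $Q_m$. So $\Gamma^{(J-1)}$ is Hölder continuous with exponent $s-J$ and constant $C$. Since $M=\Gamma(0)$ and $|p'(y)|\le L|y-M|$, Taylor's formula gives, for $y\in\Delta$,

$$M=y+\sum_{m=1}^{J-1}\frac{(-p'(y))^m}{m!}\,\Gamma^{(m)}(p'(y))+O(|y-M|^{s-1}).$$

Define $N$ by dropping the remainder and replacing each factor $1/p''(y)$ by the polynomial

$$-\frac1\tau\sum_{i=0}^{R-1}z^i,\qquad z=1+\frac{p''(y)}\tau.$$

On $\Delta$ this polynomial equals $(1-z^R)/p''(y)$, so the replacement costs at most $C|z|^R$. We have $|z|\le C(|\tau-\gamma|+|y-M|^{\min(1,s-2)})$ and $R\min(1,s-2)\ge s-1$. This proves the bound on $\Delta$. Outside $\Delta$ it holds because $N$ is bounded and $|y-M|>\delta_0$. ∎

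Put $\lambda(y)=1+|y-M|/\eta$ and $A_0=(s-1)/(s-J)$.

**Lemma 5**

Under Conditions 1 and 2, let $n^{-1-A_0}\le b\le h$, $|y|\le3$ and $\tau\in[2\kappa,L]$. There is a statistic $\hat N_b(y,\tau)$ such that

$$|E\hat N_b(y,\tau)-N(y,\tau)|\le C\lambda(y)^{s-1}(1+\eta/b)^{J-1}\,b^{s-1},$$

$$\|\hat N_b(y,\tau)-M\|_2\le C\lambda(y)^{s-1}(1+\eta/b)^{J-1}\,(nb^{d+3})^{-1/2}.$$

**Proof**

Write $\lambda=\lambda(y)$ and $b_i=2^{-i}h$. Let $I\ge0$ satisfy $b/2<b_I\le b$, so that $I\le C\log n$. Consider one monomial in Eq. 7, and give each of its factors, counted with multiplicity, its own Poisson process.

For a factor $p^{(j)}(y)$, said to have *order* $j$, define the terms of *level* $i$ by

$$F_0=\hat p_h^{(j)}(y),\qquad F_i=\hat p_{b_i}^{(j)}(y)-\hat p_{b_{i-1}}^{(j)}(y)\quad(1\le i\le I).$$

Put $a_i=EF_i$ for $i\le I$ and $a_{I+1}=p^{(j)}(y)-p_{b_I}^{(j)}(y)$, so that $\sum_{i=0}^{I+1}a_i=p^{(j)}(y)$. Let $\theta_j=j+(d+1)/2$. At positive levels, Eq. 4 gives

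$$|a_i|\le Ch^{s-j}2^{-i(s-j)},\qquad\|F_i\|_2\le Ch^{s-j}2^{i\theta_j}.\tag{8}$$

At level zero, $|a_0|\le\|F_0\|_2$. This is at most $C\lambda\eta$ if $j=1$ and at most $C$ if $j\ge2$.

Estimate the monomial by summing the products of the $F_i$, one for each factor, over all choices of levels with total at most $I$. By independence, the $L^2$ norm of each product is the product of the norms. The bias is minus the sum of the products of the $a_i$ over the choices with total greater than $I$.

In any choice other than the zero choice, call *leading* the first factor of highest order among those with positive level. Fix its position and let $j$ be its order. Every other factor then has level zero or order $j'\le j$.

Suppose the other levels have total $i'$. By Eq. 8, summing over the level of the leading factor gives at most

$$Ch^{s-j}2^{-(I-i')(s-j)}\quad\text{for the bias},\qquad Ch^{s-j}2^{(I-i')\theta_j}\quad\text{for the norm}.$$

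The sum over the other levels is then bounded by a product. Each other factor contributes $\sum_i|a_i|2^{i(s-j)}$ to the bias and $\sum_i\|F_i\|_22^{-i\theta_j}$ to the norm, with only $i=0$ present if $j'>j$.

In either sum the positive levels contribute at most $Ch^{s-j'}$ if $j'<j$, and at most $Ch^{s-j'}\log n$ if $j'=j$. Hence each sum is at most:

- $C$, if $j'\ge2$
- $C\lambda\eta$, if $j'=1<j$
- $C\lambda$, if $j'=j=1$

If $j\ge2$, Eq. 7 provides $m\ge j-1$ factors of order one. So in every case the product is at most $C\lambda^m\eta^{j-1}$. The contributions to the bias and the norm are therefore at most

$$C\lambda^m\eta^{j-1}b^{s-j}=C\lambda^m(\eta/b)^{j-1}b^{s-1},$$

$$C\lambda^m\eta^{j-1}(nb^{2j+d+1})^{-1/2}=C\lambda^m(\eta/b)^{j-1}(nb^{d+3})^{-1/2}.$$

The zero choice has norm at most $C\lambda^m\eta$. Also $|y-M|\le\lambda\eta$ and $\eta\le(nb^{d+3})^{-1/2}$. Let $\hat N_b$ be $N$ with each monomial replaced by its estimator. Since $m\le s-1$ and $j\le J$, summing over the finitely many positions and monomials proves both bounds. ∎

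Evaluated at the pilot, the bound in Lemma 4 has order $\eta^{s-1}$, which is the threshold in Eq. 1. To pass it, we replace the pilot by signed weights whose expectations concentrate within a distance of order $\ell_k$ from $M$. They are built from estimates of the sign of $p'$.

**Lemma 6**

Under Condition 1, let $1\le k\le n$ and $\xi=p'(y)/\ell_k$. There is a real statistic $S(y)$ with $\|S(y)\|_2\le e^{Ck}$ and

$$|ES(y)-\mathbf 1\{\xi>0\}|\le C(1+|\xi|)^{-s-1}+e^{-k}(1+|\xi|).$$

**Proof**

We first estimate $e^{\mathrm i\omega p'(y)}$ for real $\omega$ with $|\omega|\le1/\ell_k=k/h_k^{s-1}$. Let $\phi_l(z)=\partial_yK_{2^{-l}h_k}((0,y)-z)$. Put $\psi_0=\phi_0$ and $\psi_l=\phi_l-\phi_{l-1}$. As in Eq. 4,

$$\Big|\int\psi_lf\Big|\le Ch_k^{s-1}2^{-l}\quad(l\ge1),\qquad\int\psi_l^2f\le C(2^{-l}h_k)^{-(d+3)}\quad(l\ge0).$$

For an integer $I$ to be chosen and complex $\zeta$, put

$$\psi^\zeta=\sum_{l=0}^I\zeta^l\psi_l,\qquad a(\zeta)=\int\psi^\zeta f,\qquad H(\zeta)=\prod_{Z\in\Pi}\big(1+\mathrm i\omega\psi^\zeta(Z)/\nu\big).$$

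For bounded complex $\phi$ we have $E\prod_{Z\in\Pi}(1+\phi(Z))=\exp(\nu\int\phi f)$. Therefore

$$EH(\zeta)=e^{\mathrm i\omega a(\zeta)},\qquad E|H(\zeta)|^2=\exp\Big(-2\omega\operatorname{Im}a(\zeta)+\frac{\omega^2}\nu\int|\psi^\zeta|^2f\Big).$$

The number $a(0)$ is real, and $|\omega|\,|a(\zeta)-a(0)|\le Ck$ for $|\zeta|\le\frac32$. Hence $|EH(\zeta)|\le e^{Ck}$ on that disc. On the circle $|\zeta|=2^{-(d+3)}$,

$$\frac{\omega^2}\nu\int|\psi^\zeta|^2f\le\frac{Ck^2}{nh_k^D}=Ck,$$

so $\|H(\zeta)\|_2\le e^{Ck}$ there. These constants do not depend on $I$.

Let $\hat e(\omega)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^I$ in the polynomial $H$. Cauchy's formula on the small circle gives $\|\hat e(\omega)\|_2\le2^{(d+3)I+1}e^{Ck}$. Cauchy's estimate for $EH$ on $|\zeta|=\frac32$ gives

$$|E\hat e(\omega)-e^{\mathrm i\omega a(1)}|\le2(2/3)^Ie^{Ck}.$$

Also $|\omega|\,|a(1)-p'(y)|\le Ck2^{-I}$ by Eq. 4. Taking $I=\lceil C'k\rceil$ with $C'$ large, we obtain

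$$|E\hat e(\omega)-e^{\mathrm i\omega p'(y)}|\le e^{-2k},\qquad\|\hat e(\omega)\|_2\le e^{Ck}.\tag{9}$$

Now define

$$\Theta(\xi)=\frac12+\frac1\pi\int_0^1\chi(t)\frac{\sin t\xi}t\,dt,\qquad S(y)=\frac12+\frac1\pi\int_{e^{-k}}^1\chi(t)\frac{\operatorname{Im}\hat e(t/\ell_k)}t\,dt.$$

The derivative $\Theta'$ is an even Schwartz function with integral $\chi(0)=1$, and $\Theta(0)=\frac12$. Thus $|\Theta(\xi)-\mathbf 1\{\xi>0\}|\le C(1+|\xi|)^{-s-1}$. By Eq. 9, $|ES(y)-\Theta(\xi)|\le e^{-k}|\xi|+ke^{-2k}$ and $\|S(y)\|_2\le\frac12+ke^{Ck}$. The lemma follows. ∎

**Theorem 2**

Under Conditions 1 and 2, for all large $n$:

- $B_n(V)\le C(nV)^{-(s-1)/(d+3)}$ for $1/n\le V\le V_n$
- $B_n(V)\le C\,\ell_{k(V)}^{\,s-1}$ for $V_n\le V\le\infty$

Consequently, Eq. 1 holds under Conditions 1-3.

**Proof**

*Step 1: up to the threshold.* For $h\le b\le\bar b$ take $T=\hat M_b$. For $\eta\le b<h$ take $T=\hat N_b(\hat M,\hat\gamma)$ and condition on the pilot. By Lemma 3, each moment of $\lambda_0=\lambda(\hat M)$ is bounded. Lemmas 3-5 and Eq. 6 give

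$$|ET-M|\le Cb^{s-1},\qquad\operatorname{Var}T\le C/(nb^{d+3}),\qquad\eta\le b\le\bar b.\tag{10}$$

*Step 2: beyond the threshold.* Let $1\le k\le\varepsilon_1n$ be an integer and put $\ell=\ell_k$. The constant $\varepsilon_1$ is small enough that $k\ell=(k/n)^r\le\delta_0/2$. Put $y_j=\hat M+j\ell$ and

$$S_{-k-1}=1,\qquad S_j=S(y_j)\quad(-k\le j<k),\qquad S_k=0.$$

The weights $W_j=S_{j-1}-S_j$, $|j|\le k$, sum to one. With $b=\eta k^{-A_0}$, define

$$T=\sum_{|j|\le k}W_j\,\hat N_b(y_j,\hat\gamma).$$

Write $E'$ for expectation given the pilot, and let $t_j=|y_j-M|/\ell$. Given the pilot, $W_j$ and $\hat N_b(y_j,\hat\gamma)$ are independent. We have $\lambda(y_j)\le1+t_j$ and

$$(1+\eta/b)^{J-1}b^{s-1}\le C\eta^{s-1}(b/\eta)^{s-J}=C(\eta/k)^{s-1}\le C\ell^{s-1}.$$

Lemmas 4 and 5 therefore give

$$|E'T-M|\le C\big(\ell^{s-1}+|\hat\gamma-\gamma|^R\big)\,\Sigma,\qquad\Sigma=\sum_{|j|\le k}|E'W_j|\,(1+t_j)^{s-1}.\tag{11}$$

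Suppose first that $|\hat M-M|\le k\ell$. For $|j|\le k$ we then have $y_j\in\Delta$ and $t_j\le2k$. Moreover $\kappa t_j\le|p'(y_j)|/\ell\le Lt_j$, and $p'(y_j)>0$ exactly when $y_j<M$. Since $e^{-k}(1+2k)^{s+2}$ is bounded, Lemma 6 yields

$$|E'S_j-\mathbf 1\{y_j<M\}|\le C(1+t_j)^{-s-1}.$$

This also holds for $j=-k-1$ and $j=k$, where the left side is zero. Two consecutive indicators differ only if $y_{j-1}<M\le y_j$, and then $t_j\le1$. Hence $|E'W_j|\le C(1+t_j)^{-s-1}$ and $\Sigma\le C\sum_j(1+t_j)^{-2}\le C$.

Suppose instead that $|\hat M-M|>k\ell=\eta k^r$, so that $k\le\lambda_0^{1/r}$. We always have $1+t_j\le2k\lambda_0$ and $|p'(y_j)|/\ell\le Lt_j$ for $|j|\le k$. Lemma 6 gives $|E'W_j|\le Ck\lambda_0$, and so

$$\Sigma\le Ck(k\lambda_0)^s\le C\lambda_0^{\,s+(s+1)/r}.$$

Together the two cases give $\|\Sigma\|_2\le C$. By Eq. 6, Eq. 11 and $\ell\ge1/n$, the bias of $T$ is at most $C\ell^{s-1}$.

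For the variance, apply Minkowski's inequality, given the pilot, to $T-M=\sum_jW_j(\hat N_b(y_j,\hat\gamma)-M)$. Since $\eta/b=k^{A_0}$, Lemmas 5 and 6 give

$$\{E'(T-M)^2\}^{1/2}\le Ck^Ce^{Ck}\lambda_0^{s-1}V_n^{1/2}.$$

We conclude that

$$|ET-M|\le C\ell_k^{s-1},\qquad\operatorname{Var}T\le e^{Ck}V_n,\qquad1\le k\le\varepsilon_1n.\tag{12}$$

*Step 3: return to a sample of size $n$.* Decrease $\varepsilon_1$ so that, for large $n$, the variance bounds in Eq. 10 and 12 are at most $e^{n/12}$. Draw $P$ independent Poisson counts with mean $\nu$. If their total is at most $n$, form the processes from disjoint blocks of the sample and compute $T$. Otherwise return zero.

The total is Poisson with mean $n/2$, so it exceeds $n$ with probability at most $(e/4)^{n/2}\le e^{-n/6}$. The expectation changes by at most

$$(ET^2)^{1/2}e^{-n/12}\le Ce^{-n/24}\le n^{-(s-1)}.$$

The new variance is at most $\operatorname{Var}T+(ET)^2e^{-n/6}$. Averaging over the counts removes the randomization, preserves the expectation and does not increase the variance. Thus Eq. 10 and 12 hold for estimators based on $Z_1,\dots,Z_n$, with some constant $C_*\ge1$ in place of $C$.

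*Step 4: choice of $b$ and $k$.* For $1/n\le V\le V_n$, put $b=(C_*/(nV))^{1/(d+3)}\ge\eta$. If $b\le\bar b$, use Eq. 10. Otherwise use $T=0$, whose bias is at most $1\le Cb^{s-1}$. This proves the first bound.

For $V\ge V_n$, put $k=\lfloor\min\{\varepsilon_1n,\,C_*^{-1}\log(V/V_n)\}\rfloor$. If $k\ge1$, then $k\ge c\,k(V)$ and Eq. 12 proves the second bound. If $k=0$, then $k(V)\le1+C_*$ and the estimator chosen for $V_n$ suffices. ∎

The estimators use the constants of the class, and those in Step 2 serve to show that Theorem 1 is sharp. No claim is made about the best numerical constants in Eq. 1.

## Applications

Conditions 1-3 are assumed in both examples.

**Example 1**

Take $d=1$ and $s=3$, the setting of Salha and El Shekh Ahmed (2009). Then $\eta=n^{-1/4}$ and $V_n=1$, and Eq. 1 reads as follows.

| Permitted variance | Order of the least worst-case bias |
|---|---|
| $1/n\le V\le1$ | $(nV)^{-1/2}$ |
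| $1\le V\le e^n$ | $n^{-1/2}(1+\log V)^{-3/2}$ |
| $e^n\le V\le\infty$ | $n^{-2}$ |

The orders $b^2$ and $(nb^4)^{-1}$ given for the RNW estimator describe a limit law at a fixed density. The table shows when an estimator can have these orders as its actual bias and variance, uniformly over $\mathcal F$. Let $b=n^{-a}$.

- For $0<a\le\frac14$ this is possible, and no choice of weights, kernel or method gives a smaller order of bias at that variance.
- For $\frac14<a\le1$, a bias of order $b^2$ requires a variance of at least $\exp(cn^{(4a-1)/3})$.
- For $a>1$, no estimator has a bias of order $b^2$.

By Eq. 4, the kernel estimator of $p'(y)$ has bias $O(b^2)$ and variance $O((nb^4)^{-1})$ for every $b\le1$. The obstruction therefore arises in passing from the derivative to its zero.

For the unconditional mode, with $d=0$ and $s=3$, Eq. 1 gives $B_n(1)\asymp n^{-4/7}(\log n)^{-10/7}$. The information-inequality bound in Theorem 1 gives only $n^{-2/3}$, which is too small by a power of $n$.

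**Example 2**

Compute the same estimator $T$ on $m$ independent samples of size $n$, and let $\bar T$ be the average. The estimator may depend on $m$, so any undersmoothing or bias correction is allowed. Put

$$\mathcal R_{m,n}=\inf_T\sup_{f\in\mathcal F}E_f(\bar T-M_f)^2,\qquad\mu=m/n^{s-2}.$$

Then

$$\mathcal R_{m,n}\asymp\begin{cases}(mn)^{-2r}, & \mu\le1,\\[2pt] \ell_k^{\,2(s-1)}\ \text{ with }k=\min\{n,1+\log\mu\}, & \mu\ge1.\end{cases}\tag{13}$$

To prove this, note that $\mathcal R_{m,n}$ is within a factor two of $\inf_V\{B_n(V)^2+V/m\}$, and that $B_n$ is nonincreasing.

If $\mu\le1$, the value $V=m(mn)^{-2r}$ lies in $[1/n,V_n]$ and makes both terms of order $(mn)^{-2r}$. Changing $V$ in either direction cannot decrease both terms.

If $\mu\ge1$, use the identity $V_n/m=\eta^{2(s-1)}/\mu$. The choice $V=V_n\sqrt\mu$ gives the upper bound, since $\mu^{-1/2}\le C(1+\log\mu)^{-2(s-1)}$. For the lower bound, either $V\ge\mu V_n$ and $V/m\ge\eta^{2(s-1)}$, or $V<\mu V_n$ and $B_n(V)\ge B_n(\mu V_n)\ge c\,\ell_k^{s-1}$. This proves Eq. 13.

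The case $m=1$ recovers the minimax risk $n^{-2r}$. For all $mn$ observations together, the minimax risk therefore has order $(mn)^{-2r}=\eta^{2(s-1)}\mu^{-2r}$. By Eq. 13, averaging can attain this order if and only if $m=O(n^{s-2})$. With three derivatives, the largest admissible number of subsamples has the order of the square root of the total sample size, for every fixed number of covariates.
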